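# How Short a Segment Can Clustering Find? Sharp Spacing Limits for Change Point Detection in Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banerjee, Lei and Mehrotra (2026) segment a Markovian sequence by minimising a penalised clustering variance. Like the guarantees for kernel and nonparametric likelihood methods, theirs measures a change in a distance derived from the criterion itself. We fix the Kolmogorov–Smirnov distance instead, and ask which criterion finds the shortest segments. For $n$ observations from regenerating Markov chains and changes of fixed size, we give matching upper and lower bounds at four levels. The clustering variance needs segments of length $\sqrt{n\log n}$, and no reweighting of the ranks helps. The best kernel needs $\log^3 n$. The best loss function needs $\log^2 n$, which a new entropy on the dyadic tree of ranks attains. Unrestricted estimators need only $\log n$. Hence no penalised clustering criterion is minimax optimal, even if its loss and penalty are learned from the pooled sample.

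## 1 INTRODUCTION

Minimising a within-segment risk plus a price per cut is a classical way to segment a sequence (Fisher, 1958; Yao, 1988). For changes in a mean it is minimax optimal (Wang et al., 2020; Verzelen et al., 2023). Banerjee, Lei and Mehrotra (2026), henceforth BLM, apply it to changes in the stationary law of a Markov chain, as an alternative to Kolmogorov–Smirnov (KS) tests.

Write $\hat F_I$ for the empirical law on a time interval $I$, and $\hat F_n$ for that of the whole sample. BLM charge each segment its clustering variance $|I|\Phi_1(\hat F_I)$, where
$$\Phi_1(F)=\int F(x)\bigl(1-F(x)\bigr)\,d\hat F_n(x).$$

To motivate our question, consider regimes of length $\Delta$, each lying entirely above the previous one. Every change has the largest possible KS size. Yet two neighbouring regimes make up only a fraction $2\Delta/n$ of the pooled sample, so separating them lowers the risk by only about $\Delta^2/n$. A penalty of order $\log n$ then hides the change unless $\Delta\gtrsim\sqrt{n\log n}$.

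We determine how much of this loss is due to $\Phi_1$, and how much to clustering itself.

| Class of methods | Shortest segments resolved | Attained by |
|---|---|---|
| Integrals of the segment distribution function | $\sqrt{n\log n}$ | the risk of BLM |
| Variances in a feature space (all kernels) | $\log^3 n$ | dyadic variance |
| All clustering criteria | $\log^2 n$ | tree entropy |
| All estimators | $\log n$ | KS scan |

Our contributions are the following.

- **Limits for whole families of methods.** Theorem 3 proves the first three lower bounds, even when consecutive laws have KS distance one. Theorem 4 shows that most of the gap to $\log n$ persists for independent data.
- **An optimal clustering criterion.** Theorem 2 gives the matching upper bounds, with no restriction on the number of changes.
- **A stronger DKW inequality.** Theorem 1 controls the empirical law on all interval partitions at once, which lets us use data-dependent trees.

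§2 reviews related work and §3 sets up the problem. §4 states the results, §5 treats computation, and §6 concludes. Full proofs are in the Appendix.

## 2 BACKGROUND AND RELATED RESEARCH

Zou et al. (2014) introduced a segment cost that integrates a binomial likelihood against a tail-weighted pooled measure. BLM use a variance in place of the likelihood and allow Markov dependence. In both papers the signal is an integral against the pooled law. The signal of BLM is of order $\Delta/n$ in the example above, so our lower bounds do not conflict with guarantees that hold it fixed.

Kernel segmentation (Harchaoui and Cappé, 2007; Arlot et al., 2019) is consistent when changes are large in the kernel's own distance. See Garreau and Arlot (2018) for independent data, and Jia and Diaz-Rodriguez (2026) for $m$-dependent data.

The closest work with a criterion-free signal is Padilla et al. (2021). For independent data with arbitrary laws, they show that a method based on KS tests handles jumps $\kappa$ when $\kappa^2\Delta\gtrsim\log n$. We know of no lower bound that separates penalised methods, as a class, from such tests.

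Our proofs borrow several ideas.

- Martingales force uniformly convex functions to have a large range (Pisier, 1975). We use this on the binary search tree of thresholds (Littlestone, 1988).
- The logarithmic cost of embedding thresholds in a Hilbert space is due to Kwapień and Pełczyński (1970) and Forster et al. (2003).
- Shifted entropies on trees appear as regularisers in Bubeck et al. (2018) and Coester and Lee (2019).
- Local modifications of an optimal segmentation are used in Wang et al. (2020).

**Question.** Among all losses and penalties, which resolves the shortest segments separated in KS distance? Can any of them match a scan?

## 3 PROBLEM STATEMENT

We identify laws with their distribution functions. Constants $c,C>0$ may change from line to line.

**Data generating process.** Change points $0=\tau_0<\tau_1<\dots<\tau_{K+1}=n$ divide $X_1,\dots,X_n$ into *regimes* $(\tau_{k-1},\tau_k]$. A time interval is *pure* if it lies in one regime. Fix $\lambda\in(0,1/10]$.

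**Assumption 1.** Each regime is the initial stretch of a time-homogeneous real Markov chain. After Nummelin splitting if necessary, its path consists of blocks $B_0,B_1,\dots$ of lengths $\rho_j$. The blocks $B_1,B_2,\dots$ are i.i.d., and $\mathbb E e^{\lambda\rho_j}\le2$ for all $j\ge0$.

If $N_j$ is the counting measure of the values in $B_j$, the stationary law of regime $k$ is $F_k=\mathbb EN_1/\mathbb E\rho_1$. As in Padilla et al. (2021), atoms are allowed.

**Assumption 2.** Every regime has length at least the integer $\Delta$, and $\sup_x|F_k(x)-F_{k+1}(x)|\ge\kappa$ for $1\le k\le K$.

Let $\mathcal M(n,\Delta,\kappa)$ be the resulting class of models. It contains $\mathcal M(n,\Delta,1)$.

**Definition 1.** A *clustering criterion* consists of a real concave function $\Phi$ on the laws supported by the sample, and a penalty $\zeta>0$. Both may depend arbitrarily on $n$ and $\hat F_n$. With $R(I)=|I|\Phi(\hat F_I)$, one minimises
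$$\sum_{\text{segments }I}R(I)+\zeta\cdot\#\{\text{cuts}\}.\tag{BIC}$$

This covers every finite risk of the form $\inf_\theta\sum_{i\in I}\ell(\theta,X_i)$. We single out two subclasses.

- **Variance type:** $\Phi(\mu)=\int|\xi|^2d\mu-|\int\xi\,d\mu|^2$, where $\xi$ maps into a Hilbert space and may depend on $\hat F_n$. These are the kernel methods.
- **Threshold type:** $\Phi(F)=\sum_{l=1}^n\phi_l(F(X_{(l)}))$, where the concave functions $\phi_l$ and the penalty are non-random. This includes the risk of BLM, its weighted versions, and the likelihood of Zou et al. (2014) without continuity correction.

**Definition 2.** An estimate is *close* if every true change point is less than $\Delta/4$ from an estimated one, and conversely. It is *correct* if it also has exactly $K$ points.

Our upper bounds give correctness, and our lower bounds rule out even closeness.

## 4 THEORETICAL RESULTS

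### 4.1 A DKW Inequality in Quadratic Variation

For a finite signed measure $\sigma$ on $\mathbb R$, put
$$\|\sigma\|^2=\sup\sum_i\sigma(J_i)^2,$$
where the supremum is over finite families of disjoint intervals. This norm dominates the KS norm.

**Theorem 1.** Under Assumption 1 there is $A=A(\lambda)$ such that, with probability at least $1-A/n$,
$$\|\hat F_I-F_k\|^2\le\frac{A\log n}{|I|}\quad\text{for every }k\text{ and every interval }I\text{ in regime }k.\tag{1}$$

**Remark 1.** Dudley (1997) studied this norm for i.i.d. samples. For Markov chains, BLM and Jerison (2026) treat the supremum norm, and Dedecker and Gouëzel (2015) prove sub-Gaussian concentration. Like BLM, we use the block symmetrisation of Bertail and Portier (2019).

### 4.2 Change Point Detection

Let $T=\lceil\log_2(n+1)\rceil$ and $\varepsilon=1/T$. Consider the binary tree of dyadic subintervals of $\{0,\dots,2^T-1\}$. Identify a node $v$ with the real interval $\{x:n\hat F_n(x)\in v\}$, and call its children $v_0,v_1$. Define the *dyadic variance* and the *tree entropy* by
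$$\Phi_2(\mu)=\sum_v\mu(v)\bigl(1-\mu(v)\bigr),\qquad \Phi_3(\mu)=-\sum_{v\text{ internal}}\psi\bigl(\mu(v_0)+\varepsilon,\ \mu(v_1)+\varepsilon\bigr),$$
where
$$\psi(a,b)=(a+b)^2\Bigl\{2-H\Bigl(\frac a{a+b}\Bigr)\Bigr\},\qquad H(q)=-q\log q-(1-q)\log(1-q).$$
The function $\Phi_2$ is of variance type, and $\Phi_3$ is concave by Lemma 2.

**Theorem 2 (upper bounds).** There is $C=C(\lambda)$ with the following property. Under every model in $\mathcal M(n,\Delta,\kappa)$, with probability at least $1-A/n$, all minimisers of (BIC) are correct in each of these cases:

1. $\Phi=\Phi_1$, $\ \zeta\ge C\log n$, and $\Delta\ge C\sqrt{n\zeta/\kappa^3}$.
2. $\Phi=\Phi_2$, $\ \zeta\ge C\log^2n$, and $\Delta\ge C\zeta\log n/\kappa^2$.
3. $\Phi=\Phi_3$, $\ \zeta\ge C\log^2n$, and $\Delta\ge C\zeta/\kappa^3$.

**Theorem 3 (lower bounds).** There is a universal $c>0$ with the following property. In each case below, there are models in $\mathcal M(n,\Delta_n,1)$ under which the probability that (BIC) has a close minimiser tends to zero.

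1. The criterion is of threshold type and $\Delta_n\le c\sqrt{n\log n}$. The data can be taken independent, with continuous laws.
2. The criterion is of variance type and $\Delta_n\le c\log^3n$. The data can be taken independent.
3. The criterion is arbitrary and $\Delta_n\le c\log^2n$.

Only the last case uses dependence. For criteria that tolerate a threefold change of penalty, independent data are almost as hard.

**Theorem 4.** Let $\Delta_n\le c\log^2n/\log\log n$. For every clustering criterion, there are models in $\mathcal M(n,\Delta_n,1)$ with independent data under which the probability that $(\Phi,\zeta)$ and $(\Phi,\zeta/3)$ both have close minimisers tends to zero.

The last row of the table is the expected Markov counterpart of Padilla et al. (2021).

**Proposition 1.** If $\Delta\ge C\kappa^{-2}\log n$, a KS scan is correct with probability at least $1-A/n$. If $\Delta\le\frac14\log_2n$, no estimator of $K$ is uniformly consistent over $\mathcal M(n,\Delta,1)$.

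**Tightness.** For fixed $\kappa$ and $\lambda$, Theorems 2 and 3 and Proposition 1 give every row of the table up to constants.

**Choice of penalty.** The tree entropy with $\zeta=C\log^2n$ requires no knowledge of $K$, $\Delta$ or $\kappa$.

**Sketch of Proof of Theorem 3(3).**

1. Pad the sample so that $\hat F_n$ reveals almost nothing about its first part. We may then treat $\Phi$ and $\zeta$ as fixed.
2. A lazy chain stays at each of its states for about $\log n$ steps somewhere. These runs must not be cut out, so the normalised $\Phi$ is $O(\zeta/\log n)$.
3. The two halves of every dyadic set of states must be told apart, so each halving lowers $\Phi$ by about $\zeta/\Delta$.
4. There are about $\log n$ successive halvings. Hence $\zeta\log n/\Delta\lesssim\zeta/\log n$.

## 5 COMPUTATION

The recursion $O(t)=\min_{s<t}\{O(s)+R((s,t])+\zeta\}$ of Jackson et al. (2005) minimises (BIC) exactly. After one sort, each of our three risks can be evaluated in $O(n)$ arithmetic operations. All estimators in Theorem 2 therefore cost $O(n^3)$ operations, and no integer programming is needed.

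## 6 CONCLUSION

Replacing the clustering variance by the tree entropy lowers the required segment length from $\sqrt{n\log n}$ to $\log^2n$. No kernel does as well, and no loss does better. The remaining factor $\log n$ is the price of using one loss for all segments.

**Limitations and future outlook.** The constants and the powers of $\kappa$ are not optimised. For independent data, Theorem 4 needs two penalties and leaves a factor $\log\log n$ open. Penalties or constraints that depend on segment lengths are not covered.

The models in Theorem 3(2) and 3(3) have finitely many states. If the risks and the penalty are continuous functions of the data, these bounds extend to continuous laws. Indeed, a sufficiently small uniform perturbation of each block creates no new minimisers. We do not claim this extension for discontinuous criteria.

## References

- Arlot, Celisse and Harchaoui (2019). A kernel multiple change-point algorithm via model selection. *JMLR*.
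- Banerjee, Lei and Mehrotra (2026). Nonparametric multi change point detection for Markov chains via adaptive clustering. arXiv:2607.12369.
- Bertail and Portier (2019). Rademacher complexity for Markov chains. *Bernoulli*.
- Bubeck, Cohen, Lee, Lee and Mądry (2018). k-server via multiscale entropic regularization. *STOC*.
- Coester and Lee (2019). Pure entropic regularization for metrical task systems. *COLT*.
- Dedecker and Gouëzel (2015). Subgaussian concentration inequalities for geometrically ergodic Markov chains. *Electron. Commun. Probab.*
- Dudley (1997). Empirical processes and p-variation. *Festschrift for Lucien Le Cam*.
- Fisher (1958). On grouping for maximum homogeneity. *JASA*.
- Forster, Schmitt, Simon and Suttorp (2003). Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning*.
- Garreau and Arlot (2018). Consistent change-point detection with kernels. *Electron. J. Stat.*
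- Harchaoui and Cappé (2007). Retrospective multiple change-point estimation with kernels. *IEEE SSP*.
- Jackson et al. (2005). An algorithm for optimal partitioning of data on an interval. *IEEE Signal Process. Lett.*
- Jerison (2026). A data-dependent DKW inequality for regenerative Markov chains. arXiv:2606.30866.
- Jia and Diaz-Rodriguez (2026). Unsupervised text segmentation via kernel change-point detection on sentence embeddings. arXiv:2601.18788.
- Kwapień and Pełczyński (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.*
- Littlestone (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*.
- Padilla, Yu, Wang and Rinaldo (2021). Optimal nonparametric change point analysis. *Electron. J. Stat.*; arXiv:1905.10019.
- Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- Pisier (1975). Martingales with values in uniformly convex spaces. *Israel J. Math.*
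- Verzelen, Fromont, Lerasle and Reynaud-Bouret (2023). Optimal change-point detection and localization. *Ann. Statist.*
- Wang, Yu and Rinaldo (2020). Univariate mean change point detection: penalization, CUSUM and optimality. *Electron. J. Stat.*
- Yao (1988). Estimating the number of change-points via Schwarz' criterion. *Statist. Probab. Lett.*
- Yurinskii (1974). Exponential bounds for large deviations. *Theory Probab. Appl.*
- Zou, Yin, Feng and Wang (2014). Nonparametric maximum likelihood approach to multiple change-point problems. *Ann. Statist.*

## APPENDIX A: Proofs

As a function of the counting measure of a segment, $R$ is concave and positively homogeneous. It is therefore superadditive: splitting a segment never increases the risk.

Write $\mathcal J(\mu,\nu)=\Phi(\frac{\mu+\nu}2)-\frac12\Phi(\mu)-\frac12\Phi(\nu)$.

### A.1 Proof of Theorem 2

Each $\Phi_i$ is a smooth function of finitely many interval masses, so it is defined on all laws. Let
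$$D(\nu,\mu)=\Phi(\mu)+\Phi'_\mu(\nu-\mu)-\Phi(\nu)\ge0.$$
If $I$ is partitioned into sets $P$, then for every law $\mu$,
$$R(I)-\sum_PR(P)=\sum_P|P|D(\hat F_P,\hat F_I)\le\sum_P|P|D(\hat F_P,\mu).\tag{2}$$

**Lemma 1.** Suppose that (1) holds and that, for some $\beta,\gamma>0$ and $C_0\ge1$:

- **(S)** $D(\nu,\mu')\le\beta\|\nu-\mu\|^2+C_0D(\mu,\mu')$ for all laws with $\mu\le2\mu'$.
- **(G)** $\mathcal J(\mu,\nu)\ge\gamma$ whenever $\mu,\nu$ are supported by the sample and $\|\mu-F_k\|,\|\nu-F_{k+1}\|\le\kappa/8$ for some $k$.

Put $u=\beta A\log n$ and $h=\lceil\max(2\zeta/\gamma,\ 64A\kappa^{-2}\log n)\rceil$. If $\zeta\ge64u$ and $\Delta\ge64C_0h$, every minimiser has exactly $K$ cuts, and $|\hat\tau_k-\tau_k|<h$ for all $k$.

**Lemma 2.** $\Phi_3$ is concave. It satisfies (S) and (G) with $\beta=48T$, $C_0=768$ and $\gamma=2^{-14}\kappa^3$.

These lemmas and Theorem 1 give case 3. For $\Phi_1$ and $\Phi_2$, $D$ is a squared Hilbert seminorm of $\nu-\mu$, and $\mathcal J=D/4$.

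*Case 1.* Here $D(\nu,\mu)\le\|\nu-\mu\|^2$, so (S) holds with $\beta=C_0=2$.

Exchanging $F_k$ and $F_{k+1}$ if necessary, choose $x_0$ with $F_k(x_0)-F_{k+1}(x_0)\ge3\kappa/4$. The interval
$$E=\{x\le x_0:F_k(x)\ge F_k(x_0)-\kappa/4\}$$
has $F_k$-mass at least $\kappa/4$. On $E$, the distribution functions in (G) differ by at least $\kappa/4$.

Since $\Delta\ge\Delta^2/n\ge C^2\zeta/\kappa^3$, applying (1) to the whole regime gives $\hat F_n(E)\ge\kappa\Delta/(8n)$. Thus (G) holds with $\gamma=\kappa^3\Delta/(512n)$, and Lemma 1 applies.

*Case 2.* The nodes of one level are disjoint, so $D(\nu,\mu)\le T\|\nu-\mu\|^2$. Hence (S) holds with $\beta=2T$ and $C_0=2$.

The laws in (G) differ by at least $\kappa/2$ on a proper initial interval of leaves. That interval is a disjoint union of at most $T$ nodes $u_i$, whose parents lie on one path from the root. So
$$\Bigl|\sum_i(\mu-\nu)(u_i)\Bigr|\ge\kappa/2.\tag{3}$$
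Cauchy–Schwarz gives (G) with $\gamma=\kappa^2/(16T)$, and Lemma 1 applies. ∎

### A.2 Proof of Lemma 1

Let $\ell_k(x)=\Phi(F_k)+\Phi'_{F_k}(\delta_x-F_k)$, and let $k(i)$ be the regime containing $i$. Define
$$e(I)=R(I)-\sum_{i\in I}\ell_{k(i)}(X_i).$$
Replacing $R$ by $e$ does not change the minimisers, and $e$ is superadditive. For $I$ in regime $k$, (1) and (S) with $\mu=\mu'=F_k$ give
$$e(I)=-|I|D(\hat F_I,F_k)\in[-u,0].$$

**Step I: no change is missed.** Call a true change point $\tau$ *missed* if no cut is at distance less than $h$. By (1) and (G),
$$e((\tau-h,\tau+h])\ge2h\gamma-2u\ge4\zeta-2u.$$

Suppose an estimated segment $I$ has $j$ true change points in its interior, of which $j'\ge1$ are missed. Only the first and last can fail to be missed, so $j\le3j'$. Removing the $j'$ disjoint windows leaves a union of at most $j+1$ pure intervals. Therefore
$$e(I)\ge j'(4\zeta-6u)>j\zeta.$$
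Cutting $I$ at its true change points would lower the objective, a contradiction.

Choose cuts $c_k$ with $|c_k-\tau_k|<h$, and put $c_0=0$, $c_{K+1}=n$. Call $k$ *clean* if no other cut lies between $c_{k-1}$ and $c_k$.

**Step II: an endpoint can be corrected cheaply.** Let $k$ be clean and $I=(c_{k-1},c_k]$. We claim that moving one end of $I$ to the nearby true change point raises $e(I)$ by at most $\zeta/4$.

If the move removes a pure interval, the increase is at most $u$ by superadditivity.

Otherwise it adds an interval $P$ of regime $k$, with $|P|<h$. Let $B$ be the part of $I$ in regime $k$. Then $|B|\ge\Delta/2$ and $\hat F_B\le2\hat F_I$. Cutting $B$ out of $I$ does not improve the objective, so (2) gives $|B|D(\hat F_B,\hat F_I)\le2\zeta$. By $e(P)\le0$, (2), (S) and (1),
$$e(I\cup P)-e(I)\le|P|D(\hat F_P,\hat F_I)\le4u+\frac{4C_0h\zeta}\Delta\le\frac\zeta4.$$

**Step III: there are no extra cuts.** Take a maximal run $a,\dots,b$ of $j\ge1$ indices that are not clean. The stretch $(c_{a-1},c_b]$ contains $p\ge j$ extra cuts. Its estimated segments split into at most $p+2j+1\le4p$ pure intervals, so their total $e$ is at least $-4pu$.

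Delete the extra cuts and move $c_{a-1},\dots,c_b$ to $\tau_{a-1},\dots,\tau_b$. The new inner segments have $e\le0$. Step II applies to the flanking segments, of which there are at most two. The objective changes by at most $4pu+\zeta/2-p\zeta<0$, a contradiction. ∎

### A.3 Proof of Lemma 2

**The Hessian.** Write $s=a+b$ and $q=a/s$. For a direction $(x,y)$, put $z=x+y$ and $Q=x^2/q+y^2/(1-q)$, so that $z^2\le Q$. Differentiating twice,
$$\psi''=3z^2+2z\{x\log q+y\log(1-q)\}+Q.$$
Since $q\log^2q\le4/e^2$, Cauchy–Schwarz bounds the square of the term in braces by $8Q/e^2$. The middle term is therefore at most $Q/2+3z^2$ in absolute value. Hence $Q/2\le\psi''\le8Q$.

For a node $v$ with parent $v^+$, define
$$w_\mu(v)=\frac{\mu(v^+)+2\varepsilon}{\mu(v)+\varepsilon}\ge1,\qquad Q_\mu(\sigma)=\sum_{v\ne\text{root}}w_\mu(v)\sigma(v)^2.$$
We have shown that
$$\tfrac12Q_\mu\le-\Phi''_{3,\mu}\le8Q_\mu,\tag{4}$$
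which proves concavity. Directly from the definition,
$$Q_\nu\ge Q_\mu/3\quad\text{if }\mu/2\le\nu\le3\mu/2.\tag{5}$$

**A uniform upper bound.** Let $1=m_0\ge\dots\ge m_T$ be the $\mu$-masses along a path from the root. If $m_j\ge m_{j-1}/2$, the $j$th weight is at most 2. Otherwise it is at most $2+Tm_{j-1}$, and these exceptional values $m_{j-1}$ sum to at most 2. So the weights on any path sum to at most $4T$.

Let $W(v)$ be the sum of the weights from the root down to $v$. For each $t$, the nodes with $W(v)-w_\mu(v)<t\le W(v)$ are disjoint intervals. Integrating over $t\in(0,4T]$ gives
$$Q_\mu(\sigma)\le4T\|\sigma\|^2.\tag{6}$$

**Condition (G).** Put $\sigma=\mu-\nu$ and $\bar\mu=(\mu+\nu)/2$, so that $|\sigma|\le2\bar\mu$. Taylor's formula, restricted to $|t|\le1/4$, together with (4) and (5) gives
$$\mathcal J(\mu,\nu)\ge\frac12\int_{-1/4}^{1/4}\Bigl(\frac12-|t|\Bigr)\frac{Q_{\bar\mu}(\sigma)}6\,dt=\frac{Q_{\bar\mu}(\sigma)}{64}.$$

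In (3), discard the nodes whose parent has $\bar\mu$-mass below $\kappa/8$. They all lie inside one such parent, so they contribute at most $\kappa/4$. The remaining nodes satisfy
$$\sum_i\frac1{w_{\bar\mu}(u_i)}\le\frac8\kappa(1+T\varepsilon)=\frac{16}\kappa.$$
Cauchy–Schwarz gives $Q_{\bar\mu}(\sigma)\ge\kappa^3/256$, proving (G).

**Condition (S).** Now put $\sigma=\mu-\mu'$, so that $|\sigma|\le\mu'$. Let $\mu_t=(1-t)\mu'+t\nu$. Taylor's formula, (4) and (6) give
$$D(\nu,\mu')\le32T\|\nu-\mu\|^2+16\sup_t\,(1-t)Q_{\mu_t}(\sigma).$$

We have $\mu_t(v)+\varepsilon\ge(1-t)(\mu'(v)+\varepsilon)$ and $|\sigma(v)|\le\mu'(v)$. Hence
$$(1-t)w_{\mu_t}(v)\sigma(v)^2\le w_{\mu'}(v)\sigma(v)^2+|(\nu-\mu')(v^+)|\,|\sigma(v)|.$$
The last product is at most $\frac12(\nu-\mu)(v^+)^2+\frac12\sigma(v^+)^2+\sigma(v)^2$. Summing over $v$,
$$(1-t)Q_{\mu_t}(\sigma)\le T\|\nu-\mu\|^2+3Q_{\mu'}(\sigma).$$

Finally, (4) and (5) give
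$$D(\mu,\mu')\ge\int_0^{1/2}(1-t)\frac{Q_{\mu'}(\sigma)}6\,dt=\frac{Q_{\mu'}(\sigma)}{16}.$$
Combining these bounds proves (S). ∎

### A.4 Proof of Theorem 3(1)

**Lemma 3.** Fix a minimiser of (BIC) and a time interval $W$.

(a) If $W$ lies in one estimated segment, every partition of $W$ into $q$ intervals satisfies $R(W)\le\sum_PR(P)+(q+1)\zeta$.

(b) If $p$ estimated cuts divide $W$ into $P_0,\dots,P_p$, then $R(W)\ge\sum_iR(P_i)+(p-2)\zeta$.

*Proof.* For (a), add cuts at the ends of all the pieces, and use optimality and superadditivity. For (b) with $p\ge3$, merging $P_1,\dots,P_{p-1}$ saves $p-2$ cuts, so it raises the risk by at least $(p-2)\zeta$. Superadditivity completes this case and also covers $p\le2$. ∎

Subtracting an affine function from $\phi_l$ changes (BIC) by a constant. So assume $\phi_l(0)=\phi_l(1)=0$, which gives $0\le\phi_l\le2\phi_l(1/2)$. Put
$$\Omega=\sum_{n/3<l\le2n/3}\phi_l(1/2),\qquad b=\lfloor\tfrac14\log_2n\rfloor.$$

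*Case I: $2b\Omega>3\zeta$.* Use three i.i.d. regimes:

- $\lfloor n/4\rfloor$ points uniform on $(1,2)\cup(3,4)$;
- $\Delta$ points uniform on $(0,1)$;
- the remaining points uniform on $(2,3)$.

For large $n$, all order statistics indexed in $\Omega$ lie in $(2,3)$. Since $4^{-b}\ge n^{-1/2}$, with probability tending to one the first $n/8$ observations contain $b$ consecutive values below 2 followed by $b$ above 3.

Halving this stretch lowers its risk by at least $2b\Omega>3\zeta$. By Lemma 3(a), no minimiser is close.

*Case II: $2b\Omega\le3\zeta$.* By averaging, some $4\Delta$ consecutive indices in the middle third contribute at most $20\Delta\Omega/n$ to $\Omega$. Use six i.i.d. regimes, the $j$th uniform on $(j,j+1)$. Give the middle four length $\Delta$, and place them so that their union $W$ occupies exactly those ranks.

For every other $l$, $\hat F_W(X_{(l)})\in\{0,1\}$. A close minimiser has at least three cuts inside $W$, so Lemma 3(b) gives
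$$\zeta\le R(W)\le\frac{160\Delta^2\Omega}n\le\frac{240\Delta^2\zeta}{nb}.$$
This is impossible when $\Delta^2<nb/240$. ∎

### A.5 Test Sequences for the Remaining Lower Bounds

In §A.5–§A.8 we redefine $T=\lfloor\frac1{20}\log_2n\rfloor$. Put $N=2^T$ and $m=N^5$, and assume $\Delta\le\log^3n$. For laws on $[N]=\{1,\dots,N\}$, define three *tests*.

- $\mathrm{Ind}(\mu)$ is one regime of $4m\Delta$ independent draws from $\mu$.
- $\mathrm{Lazy}(\mu)$ is one regime of length $4m\Delta$. It starts from $\mu$. At each step it keeps its value with probability $2/3$, and otherwise draws afresh from $\mu$. Its blocks have geometric lengths of mean 3, and $\mathbb Ee^{\rho/10}<2$.
- $\mathrm{Alt}(\mu,\nu)$ consists of $2m$ i.i.d. regimes of length $\Delta$, alternately with laws $\mu$ and $\nu$. Here the support of $\mu$ lies to the left of that of $\nu$.

Take a list of at most $2N^2$ tests. The laws in it may be random. Run the tests independently, and follow each by $\Delta$ zeros. For large $n$ this uses at most $N^8$ observations. Fill the remaining positions with independent uniform draws from $[N]$.

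Every such model belongs to $\mathcal M(n,\Delta,1)$. Let $Y$ consist of the list and all observations before the filler.

**Lemma 4.** Suppose the probability of a close minimiser does not tend to zero. Then along a subsequence there are *non-random* pairs $(\Phi,\zeta)$, of the same type and defined on all laws on $\{0,\dots,N\}$, with the following property. With probability bounded away from zero, some filler completes $Y$ to a sequence on which $(\Phi,\zeta)$ has a close minimiser.

The same holds when close minimisers are required for both $\zeta$ and $\zeta/3$.

*Proof.* Compare the counts of $k$ uniform draws plus one fixed symbol $x$ with the counts $(n_y)$ of $k+1$ uniform draws. The likelihood ratio is $Nn_x/(k+1)$, whose variance is at most $N/(k+1)$. For $k\ge n/2$, the total variation distance is therefore at most $\sqrt{N/n}$.

Replace the test observations by uniform draws, one at a time. This shows that the conditional law of $\hat F_n$ given $Y$ is within $N^8\sqrt{N/n}=o(1)$ of a law that does not depend on $Y$. Under that law, all symbols occur with probability tending to one. By Fubini's theorem, some fixed value of $\hat F_n$ supplies the required pair. ∎

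From now on, $(\Phi,\zeta)$ is this pair. Any event for $Y$ of probability $1-o(1)$ meets the event in Lemma 4. To derive an inequality about $\Phi$, we may therefore assume both that event and the existence of a close minimiser. All $o(\cdot)$ terms below are uniform over the tests.

Subtract an affine function so that $\Phi(\delta_x)=0$ for all $x$. Then $\Phi\ge0$, and by superadditivity $R$ is increasing in the counts.

**Lemma 5.** Suppose $W$ lies in one estimated segment and contains a run of $b$ copies of each symbol occurring in it. Then $\Phi\le4\zeta/b$ on all laws on those symbols.

*Proof.* The law $\hat F_W$ is in the relative interior of the simplex on those symbols. So there is a function $\ell$ with $\Phi(\mu)\le\int\ell\,d\mu$ on that simplex, with equality at $\hat F_W$.

Cut out a run of $x$, which has risk zero. The rest of $W$ has total risk at most $R(W)-b\ell(x)$. Lemma 3(a) gives $b\ell(x)\le4\zeta$. ∎

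Sampling noise also lowers the risk at a cut, and we must show that it cannot pay the penalty. For a word $w$ of length $\Delta$, define
$$V(w)=\min\sum_P\bigl(R(P)+\zeta/3\bigr),$$
where the minimum is over partitions of $w$ into intervals. Let $\bar V(\mu)$ be its mean when the letters are i.i.d. with law $\mu$.

**Lemma 6.** Suppose $\Phi\le4\zeta$ on all laws on $[N]$, and every atom of $\mu$ and $\nu$ has mass at least $1/(NT)$.

(a) If the list contains $\mathrm{Lazy}(\mu)$, then $\bar V(\mu)\ge\Delta\Phi(\mu)-o(\zeta)$.

(b) If the list contains $\mathrm{Alt}(\mu,\nu)$, and the conclusion of (a) holds for both laws, then $\mathcal J(\mu,\nu)\ge\zeta/(4\Delta)$ for large $n$.

*Proof.* In each stretch $W$ used below, the count of each symbol in the support has mean at least $m/(NT)$. Its variance is at most $C$ times its mean. By Chebyshev's inequality, with probability $1-O(T/N)$ all counts are within a factor $1\pm1/N$ of their means. Monotonicity and homogeneity then give
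$$R(W)=R(\text{expected counts})+o(m\zeta).\tag{7}$$

(a) Let $W$ consist of the $m\Delta$ blocks after the first $\Delta$ blocks. With probability $1-o(1)$, it stays at least $\Delta$ away from both ends of the regime. It then lies in one estimated segment.

Divide $W$ into $m$ groups of $\Delta$ blocks. Each group is an i.i.d. word $w$ whose letters are repeated independent geometric numbers of times. Cut the group according to an optimal partition for $V(w)$. Let $Z$ be the sum of $R+\zeta$ over the resulting pieces.

Given $w$, the expected counts of a piece are three times those of the corresponding part of $w$. Jensen's inequality gives $\mathbb EZ\le3\bar V(\mu)$. Also $\mathbb EZ^2\le C\Delta^2\zeta^2$, and the groups are independent. By (7), Lemma 3(a) and Chebyshev's inequality,
$$3m\Delta\Phi(\mu)\le3m\bar V(\mu)+o(m\zeta).$$

(b) Let $W$ be the whole test, with regimes $w_1,\dots,w_{2m}$. A close minimiser has $p\ge2m-1$ cuts inside $W$. Adding the true change points leaves at most $p+2m$ pieces. Lemma 3(b) and superadditivity give
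$$R(W)\ge\sum_jV(w_j)-(p+2m)\frac\zeta3+(p-2)\zeta\ge\sum_jV(w_j)+\Bigl(\frac{2m}3-3\Bigr)\zeta.$$

The $V(w_j)$ are independent and lie in $[0,5\Delta\zeta]$. Dividing by $2m$, and using (7) and Chebyshev's inequality,
$$\Delta\Phi\Bigl(\frac{\mu+\nu}2\Bigr)\ge\frac{\bar V(\mu)+\bar V(\nu)}2+\frac\zeta3-o(\zeta).$$
Now insert the conclusion of (a). ∎

### A.6 Proof of Theorem 3(3)

For a dyadic interval $v\subseteq[N]$, let $U_v$ be the uniform law on $v$, and put $U=U_{[N]}$. Use all the tests $\mathrm{Lazy}(U_v)$ and $\mathrm{Alt}(U_{v_0},U_{v_1})$. Suppose the hypothesis of Lemma 4 holds.

From any state of $\mathrm{Lazy}(U)$, the next $T$ values all equal a given $x$ with probability at least
$$\frac1{3N}\Bigl(\frac23\Bigr)^{T-1}\ge\frac1{2N^2}.$$
There are at least $m/T$ disjoint stretches of length $T$ at distance $\Delta$ or more from the ends. So, with probability $1-o(1)$, every symbol has such a run there. Lemma 5 gives $\Phi\le4\zeta/T$ on all laws on $[N]$.

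Lemma 6 now gives, at every internal node,
$$\Phi(U_v)\ge\tfrac12\Phi(U_{v_0})+\tfrac12\Phi(U_{v_1})+\frac\zeta{4\Delta}.$$
Since $\Phi$ vanishes at the leaves, induction up the tree yields
$$\Phi(U)\ge\frac{T\zeta}{4\Delta}.\tag{8}$$
Therefore $\Delta\ge T^2/16$, which contradicts $\Delta\le c\log^2n$ for small $c$. ∎

### A.7 Proof of Theorem 3(2)

Let $L=\sum_{j\le N/4}1/j$. For $N/4<t\le3N/4$, put
$$\mu_t^\pm=\frac1L\sum_{j\le N/4}\frac{\delta_{t\pm j}}j.$$
Use all the tests $\mathrm{Alt}(\mu_t^-,\mu_t^+)$, together with $\mathrm{Ind}(\frac{\delta_x+\delta_y}2)$ for all $x<y$. Suppose the hypothesis of Lemma 4 holds. Write $\xi(\mu)=\int\xi\,d\mu$.

**Step I: the diameter.** With probability $1-o(1)$, the test for $x,y$ contains $T$ copies of $x$ followed by $T$ copies of $y$, away from its ends. This word has risk $T|\xi(x)-\xi(y)|^2/2$, and its two halves have risk zero. By Lemma 3(a),
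$$|\xi(x)-\xi(y)|^2\le d^2:=6\zeta/T\qquad\text{for all }x,y\in[N].$$
In particular, $\Phi\le4\zeta$ on all laws on $[N]$.

**Step II: the noise.** For an i.i.d. word with law $\mu$, put $\eta_i=\xi(w_i)-\xi(\mu)$ and $Z_P=|\sum_{i\in P}\eta_i|^2/|P|$. Then $R(P)=\sum_{i\in P}|\eta_i|^2-Z_P$.

Pinelis (1994, Theorem 3.5) shows that a sum of $q$ independent centred Hilbert-space vectors, each of norm at most $d$, has norm above $r$ with probability at most $2e^{-r^2/(2qd^2)}$. Hence $\mathbb P(Z_P>z)\le2e^{-z/(2d^2)}$. Summing over all subintervals $P$,
$$\bar V(\mu)\ge\Delta\Phi(\mu)-\sum_P\mathbb E(Z_P-\zeta/3)_+\ge\Delta\Phi(\mu)-4\Delta^2d^2e^{-T/36}.$$
The last term is $o(\zeta)$. So Lemma 6(b) gives $\mathcal J(\mu_t^-,\mu_t^+)\ge\zeta/(4\Delta)$ for every $t$.

**Step III: a poorly separated pair.** Translate $\xi$ so that $|\xi|\le d$ on $[N]$, and set it to zero on the other integers. We use the classical bound $|\sum_{j\le M}\sin(j\omega)/j|\le2$, valid for all $M$ and $\omega$. With Parseval's identity it gives
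$$\sum_{t\in\mathbb Z}\Bigl|\sum_{j\le N/4}\frac{\xi(t+j)-\xi(t-j)}j\Bigr|^2\le16Nd^2.$$
Thus one of our $N/2$ values of $t$ satisfies
$$\mathcal J(\mu_t^-,\mu_t^+)=\tfrac14|\xi(\mu_t^+)-\xi(\mu_t^-)|^2\le\frac{8d^2}{L^2}=\frac{48\zeta}{TL^2}.$$
It follows that $\Delta\ge TL^2/192$. Since $L\ge\log(N/4)$, this contradicts $\Delta\le c\log^3n$ for small $c$. ∎

### A.8 Proof of Theorem 4

Let $\nu_1,\dots,\nu_N$ be independent copies of the empirical law of $T$ draws from $U$. Use all the tests $\mathrm{Ind}(U_v)$, $\mathrm{Alt}(U_{v_0},U_{v_1})$ and $\mathrm{Ind}(\nu_i)$.

It suffices to show that the probability in the theorem, averaged over the $\nu_i$, tends to zero. Suppose it does not, and apply Lemma 4 with both penalties.

Lemma 5 with $b=1$, applied to $\mathrm{Ind}(U)$, gives $\Phi\le4\zeta$. Repeat the proof of Lemma 6(a) with blocks of length one and penalty $\zeta/3$, so that $Z=V(w)$. This gives its conclusion for every $U_v$. Lemma 6(b), at penalty $\zeta$, then yields (8).

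For an upper bound on $\Phi(U)$, cut an interior stretch of $\mathrm{Ind}(U)$ into $\lfloor m/T\rfloor$ pieces of length $T$. Lemma 3(a) and the same Chebyshev estimates give
$$T\Phi(U)\le T\,\mathbb E\Phi(\nu_1)+2\zeta.$$

Let $b=\lfloor T/\log_2T\rfloor$. Every atom of $\nu_i$ has mass at least $1/T$, so a given stretch of length $b$ is a run of that atom with probability at least $1/N$. With probability $1-o(1)$, all these runs occur away from the ends of their tests. Lemma 5 gives $\Phi(\nu_i)\le4\zeta/b$ for all $i$.

By Chebyshev's inequality, the average of the $\Phi(\nu_i)$ is within $\zeta/T$ of $\mathbb E\Phi(\nu_1)$ with probability $1-o(1)$. Therefore
$$\frac{T\zeta}{4\Delta}\le\Phi(U)\le\frac{4\zeta}b+\frac{3\zeta}T.$$
This forces $\Delta\gtrsim T^2/\log T$, a contradiction for small $c$. ∎

### A.9 Proof of Theorem 1

The supremum defining the norm can be restricted to half-open intervals with rational endpoints, so the norm is measurable.

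Fix a regime and $q\le n$ consecutive blocks among $B_1,B_2,\dots$. Put $S=\sum_j(N_j-\rho_jF_k)$. The summands are independent and centred, with norms at most $2\rho_j$.

**The mean.** Let $\epsilon_j$ be independent random signs, and let $s=\sum_j\rho_j$. Given the blocks, intervals $J$ produce at most $s^2$ distinct nonzero vectors $(N_j(J))_j$. Hoeffding's inequality and a union bound give
$$\mathbb E_\epsilon\max_J\frac{(\sum_j\epsilon_jN_j(J))^2}{\sum_jN_j(J)^2}\le C\log(2s).$$
For disjoint intervals, $\sum_i\sum_jN_j(J_i)^2\le\sum_j\rho_j^2$. Hence
$$\mathbb E_\epsilon\Bigl\|\sum_j\epsilon_jN_j\Bigr\|^2\le C\log(2s)\sum_j\rho_j^2.$$
Symmetrisation, Cauchy–Schwarz and Jensen's inequality now give
$$\mathbb E\|S\|\le2\mathbb E\Bigl\|\sum_j\epsilon_jN_j\Bigr\|+2\mathbb E\Bigl|\sum_j\epsilon_j\rho_j\Bigr|\le C\sqrt{q\log(2q)}.$$

**The deviation.** Following Yurinskii (1974), reveal the blocks one at a time. The martingale differences of $\|S\|$ satisfy $|d_j|\le2\rho_j+2\mathbb E\rho_1$. So $\mathbb E[e^{td_j}\mid\text{past}]\le e^{Ct^2}$ for $|t|\le\lambda/4$. By Chernoff's bound, with probability at least $1-n^{-4}$,
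$$\|S\|\le C(\sqrt{q\log n}+\log n).$$

Take a union bound over the at most $n^3$ choices of regime, first block and $q$. With probability $1-C/n$, all blocks meeting the sample also have length at most $C\log n$.

A pure interval $I$ consists of at most $|I|$ consecutive complete blocks and at most two further pieces of blocks, where $B_0$ counts as such a piece. Thus
$$|I|\,\|\hat F_I-F_k\|\le C(\sqrt{|I|\log n}+\log n).$$
This gives (1) when $|I|\ge\log n$. For shorter intervals, use $\|\hat F_I-F_k\|\le2$. ∎

### A.10 Proof of Proposition 1

Let $h=\lceil32A\kappa^{-2}\log n\rceil$. Mark each $t\in[h,n-h]$ for which the KS distance between $\hat F_{(t-h,t]}$ and $\hat F_{(t,t+h]}$ exceeds $\kappa/2$.

On the event (1), every true change point is marked, and every mark is less than $h$ from a true change point. Report the marks that have no other mark among the preceding $2h$ times. This estimate is correct when $\Delta\ge4h$.

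For the lower bound, concatenate $q=\lfloor n/(3\Delta)\rfloor$ independent copies of the following pattern: $2\Delta$ fair draws from $\{1,2\}$, then $\Delta$ zeros. Pad the end with zeros.

As an alternative, choose one of the $q$ random regimes uniformly, and replace it by $\Delta$ ones followed by $\Delta$ twos. This adds one change point, and all these models lie in $\mathcal M(n,\Delta,1)$.

The likelihood ratio of the mixture has variance at most $4^\Delta/q\to0$. So no estimator can consistently distinguish the two values of $K$. ∎
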